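# Shattering Multisets by Counting Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Ng's lower bound on the VC dimension of multiplicity predicates on multisets, the main theorem in his analysis of the decision-tree learner ALKEMY. The shattered multisets are read off from a counting-out rule known from modular matchings and from a card trick. The only property of the rule that we need follows from one congruence. The proof uses no matching theorem, labelling algorithm or chain decomposition.

## 1 Introduction

ALKEMY learns decision trees over structured data in the framework of [9]. Error bounds for such trees depend on the VC dimension of their node functions, which Ng [10] estimated for several predicate classes. His principal result [10, Theorem 20] concerns predicates that test whether an item occurs at least a given number of times in a multiset. It says that $\binom{d}{\lfloor d/2\rfloor}$ items and $d+1$ thresholds suffice to shatter $d$ multisets.

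The original proof partitions the subsets of $\{1,\ldots,d\}$ into chains by repeated use of König's theorem. It can be shortened by substituting a symmetric chain decomposition [2, 5], but that decomposition must then be constructed. Shattering requires less, since a subset may be picked out many times. We therefore start from each middle-sized set, delete elements by a fixed arithmetic rule, and let the resulting chains overlap. All that has to be checked is that every smaller set is reached. The rule comes from [3, 7]; our contribution is the proof of Ng's theorem built on it.

Section 2 fixes notation, and Section 3 contains the whole proof. Section 4 revisits an application from [10]. Section 5 compares the argument with the known alternatives, and Section 6 closes with an account of related work.

## 2 Multiplicity Predicates

Write $\mathbb N=\{1,2,\ldots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. A multiset is an element $t$ of $\mathbb N_0^{\mathbb N}$, and $\#(t,i)$ is the multiplicity of $i$ in $t$.

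A predicate *picks out* from a set $Z$ the subset on which it takes the value 1. A predicate class $\mathcal F$ *shatters* $Z$ if every subset of $Z$ is picked out by some member of $\mathcal F$. The VC dimension $VCD(\mathcal F)$ is the supremum of the sizes of the finite sets it shatters.

**Definition 1.** *For non-empty finite sets $X,Y\subseteq\mathbb N$, let $\mathcal F_{X,Y}=\{f_{i,j}: i\in X,\ j\in Y\}$, where $f_{i,j}:\mathbb N_0^{\mathbb N}\to\{0,1\}$ is given by*

$$f_{i,j}(t)=1\iff \#(t,i)\ge j.$$

Throughout, $d\in\mathbb N$, $D=\{1,\ldots,d\}$ and $m=\lfloor d/2\rfloor$. The sum of the elements of $S\subseteq D$ is written $\Sigma S$.

## 3 A Tool for Calculating VC Dimensions

### 3.1 Sets

We begin with the counting-out rule.

**Definition 2.** *For a non-empty set $T=\{t_0<t_1<\cdots<t_{k-1}\}\subseteq D$, let*

$$T'=T\setminus\{t_r\},\qquad\text{where } r=\Sigma T \bmod k.$$

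**Lemma 3.** *If $S\subseteq D$ and $|S|<d/2$, then $S=T'$ for some $T\subseteq D$.*

*Proof.* Put $k=|S|+1$ and choose $j\in\{1,\ldots,k\}$ so that $k$ divides $\Sigma S+j$. The set $D\setminus S$ has at least $k$ elements. Let $x$ be its $j$-th smallest, and put $T=S\cup\{x\}$. If $r$ elements of $S$ are smaller than $x$, then $x=t_r$. Also $x=j+r$, because $1,\ldots,x$ comprise $j$ numbers outside $S$ and $r$ inside. Hence

$$\Sigma T=(\Sigma S+j)+r\equiv r\pmod k,$$

so the rule deletes $x$. □

### 3.2 Multisets

We can now prove Ng's theorem under its original hypotheses.

**Theorem 4 ([10, Theorem 20]).** *If $|Y|\ge d+1$ and $|X|\ge\binom di$ for all $i\in\{1,\ldots,d\}$, then $VCD(\mathcal F_{X,Y})\ge d$.*

*Proof.* For each $m$-subset $A$ of $D$, put $B=D\setminus A$ and count out both sets to form the chain

$$\emptyset\subset\cdots\subset A''\subset A'\subset A=D\setminus B\subset D\setminus B'\subset D\setminus B''\subset\cdots\subset D.$$

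Call its members $A_0,\ldots,A_d$. Every $S\subseteq D$ lies on one of these chains. Indeed, if $|S|\le m$, repeated use of Lemma 3 leads from $S$ up to some $A$. Otherwise it leads from $D\setminus S$ up to a set of size $\lceil d/2\rceil$, which is some $B$.

Choose a different item $i_A\in X$ for each $A$, and thresholds $y_0>\cdots>y_d$ in $Y$. For $x\in D$, let $Z_x$ be the multiset consisting, for each $A$, of $y_p$ copies of $i_A$, where $p$ is least with $x\in A_p$. Then

$$f_{i_A,y_s}(Z_x)=1\iff p\le s\iff x\in A_s. \tag{1}$$

So for every $S\subseteq D$, some predicate is true of $Z_x$ exactly when $x\in S$. Thus $Z_1,\ldots,Z_d$ are distinct and form a shattered set. □

*Example 5.* Take $d=4$, $X=\{1,\ldots,6\}$ and $Y=\{1,\ldots,5\}$, so that $y_s=5-s$. The rule deletes the smaller element of a pair with even sum, and the larger element of a pair with odd sum. In the table, sets are written without braces, and the last four columns give the multiplicity of $i_A$.

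| $i_A$ | $A_1$ | $A_2=A$ | $A_3$ | $Z_1$ | $Z_2$ | $Z_3$ | $Z_4$ |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 12 | 124 | 4 | 3 | 1 | 2 |
| 2 | 3 | 13 | 123 | 3 | 2 | 4 | 1 |
| 3 | 1 | 14 | 134 | 4 | 1 | 2 | 3 |
| 4 | 2 | 23 | 234 | 1 | 4 | 3 | 2 |
| 5 | 4 | 24 | 124 | 2 | 3 | 1 | 4 |
| 6 | 3 | 34 | 234 | 1 | 2 | 4 | 3 |

Every non-empty proper subset of $D$ appears. For instance, the second row shows that $f_{2,2}$ picks out $\{Z_1,Z_2,Z_3\}$. The predicates $f_{1,5}$ and $f_{1,1}$ pick out the empty set and the whole set. ◀

Ng also remarks that two thresholds can be saved [10, Observation 24]. This holds for $d\ge4$, and the overlaps between our chains give it directly.

**Observation 6.** *For $d\ge4$, the condition on $Y$ in Theorem 4 can be replaced by $|Y|\ge d-1$.*

*Proof.* Keep only $A_1,\ldots,A_{d-1}$ from each chain. There are $\binom dm>d$ chains, so two have the same $A_1$. Replace that set by $\emptyset$ in one of them. Likewise, replace one repeated $A_{d-1}$ by $D$. The shortened chains again contain every subset of $D$. Choose $y_1>\cdots>y_{d-1}$ in $Y$ and define $Z_x$ as before, with no copies of $i_A$ if $x\notin A_{d-1}$. As in (1), $f_{i_A,y_s}(Z_x)=1$ exactly when $x\in A_s$. □

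The restriction on $d$ is needed. For $d=1,2,3$, taking $|X|=\binom dm$ and $|Y|=\max\{1,d-1\}$ gives only $1$, $2$ and $6$ predicates, fewer than $2^d$ in each case.

The condition on $X$ cannot be weakened, by the argument used in [4] for axis-parallel cuts.

**Observation 7.** *If $VCD(\mathcal F_{X,Y})\ge d$, then $|X|\ge\binom dm$.*

*Proof.* Take a shattered set of size $d$. For a fixed item $i$, the subsets picked out by the predicates $f_{i,j}$ are nested, so at most one has size $m$. □

## 4 An Illustration

In the Climate problem of [10, §5.2], an individual is a multiset over 81 kinds of daily weather. The hypothesis language contains a class $\mathcal F_{X,Y}$ with $|X|=81$ and $Y=\{1,51,\ldots,351\}$.

**Proposition 8.** *For these $X$ and $Y$, $VCD(\mathcal F_{X,Y})=8$.*

*Proof.* We have $|Y|=8$ and $\binom84=70\le81<126=\binom94$. Apply Observation 6 with $d=8$ and Observation 7 with $d=9$. □

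This recovers Ng's lower bound of 8 for the Climate language. It also shows that any improvement must use predicates outside this subclass.

## 5 Discussion

The subsets picked out using one item are nested. Any proof of Theorem 4 therefore yields a cover of the subsets of $D$ by $\binom dm$ chains, and (1) turns any such cover into a proof. Arguments can thus be compared by the work they spend on the cover.

- *Matching.* The proof in [10] needs König's theorem, a bound on vertex covers between adjacent levels, and a procedure for joining the matchings. Using Hall's theorem, or the theorems of Sperner and Dilworth, still leaves a general min–max theorem to be proved.
- *Induction on $d$.* The construction of de Bruijn, Tengbergen and Kruyswijk [2], presented in [11] as the easiest one, strengthens the claim to a partition into chains symmetric about the middle level. It duplicates each chain, moves a set from one copy to the other, and discards empty chains. One checks that symmetry and the partition property survive, and uses both to count the chains. Aigner's greedy construction [1] produces the same decomposition.
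- *Bracketing.* Greene and Kleitman [5] encode sets as bracket words. One must describe the unmatched brackets and show that reversing the appropriate one leaves the matched pairs unchanged. The equivalent lattice-path version (see [6]) tracks how the highest points of a path move when a step is reversed.

In Section 3 the chains are indexed by the middle sets, so their number is known from the outset. They need not be disjoint or symmetric, and there is no auxiliary encoding or invariant to maintain. The one thing to prove is that a preimage exists. Lemma 3 names that preimage and checks it with the identity $x=j+r$. The saving is largest against the matching proof. Against the two classical constructions, which are already short, it consists in replacing a structural argument by this calculation.

## 6 Conclusion

Ng's multiset bound follows from one fact: deleting the element whose position is the sum of a set modulo its size reaches every set below the middle level. The proof relies on no external result, and each multiplicity in the shattered sample can be computed separately with at most $\lceil d/2\rceil$ deletions.

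**Future Work** The exact value of $VCD(\mathcal F_{X,Y})$ when thresholds are scarce is not determined here. Observation 6 removes only two repetitions from the chains, and it would be interesting to see how many more can be removed by an equally simple rule.

**Related Work** Theorem 4 and the idea of assigning one item to each chain are due to Ng [10]. Between the two middle levels for odd $d$, the rule of Definition 2 is, up to indexing, a modular matching of Duffus, Kierstead and Snevily [3]. It is also the rule for choosing the hidden card in Berlekamp's strategy for the large-deck form of Fitch Cheney's trick, described by Kleber [7]. The calculation in Lemma 3 is the decoding step of that trick and is not claimed as new.

Gregor et al. [6] consider unions of modular matchings across levels and report that they do not give symmetric chain decompositions in dimensions 5 and 7. This causes no difficulty here, since only a cover is required. Passing from a map between adjacent levels to chains by iteration and complementation is standard; see [11]. We are not aware of an earlier use of the modular rule to prove a VC dimension bound.

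Gey [4] gives the corresponding formula for axis-parallel cuts in Euclidean space. The lower-bound construction in the arXiv version lists each middle set in increasing order, which misses the singleton $\{d\}$ when $d\ge4$. Ordering the points along the chains of Section 3 repairs this. Leboeuf, LeBlanc and Marchand [8] determine the VC dimension of two-sided decision stumps by graph-theoretic arguments.

## References

1. Martin Aigner. Lexicographic matching in Boolean algebras. *Journal of Combinatorial Theory, Series B*, 14:187–194, 1973.
2. N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. *Nieuw Archief voor Wiskunde (2)*, 23:191–193, 1951.
3. Dwight Duffus, Hal Kierstead, and Hunter Snevily. An explicit 1-factorization in the middle of the Boolean lattice. *Journal of Combinatorial Theory, Series A*, 65:334–342, 1994.
4. Servane Gey. Vapnik–Chervonenkis dimension of axis-parallel cuts. arXiv:1203.0193, 2012.
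5. Curtis Greene and Daniel J. Kleitman. Strong versions of Sperner's theorem. *Journal of Combinatorial Theory, Series A*, 20:80–88, 1976.
6. Petr Gregor, Sven Jäger, Torsten Mütze, Joe Sawada, and Kaja Wille. Gray codes and symmetric chains. arXiv:1802.06021, 2018.
7. Michael Kleber. The best card trick. *The Mathematical Intelligencer*, 24(1), 2002.
8. Jean-Samuel Leboeuf, Frédéric LeBlanc, and Mario Marchand. Decision trees as partitioning machines to characterize their generalization properties. In *Advances in Neural Information Processing Systems 33*, 2020.
9. John W. Lloyd. *Logic for Learning: Learning Comprehensible Theories from Structured Data*. Springer, 2003.
10. K. S. Ng. Generalization behaviour of Alkemic decision trees. In *Proceedings of the 15th International Conference on Inductive Logic Programming*. Springer, 2005.
11. Doron Zeilberger. $\binom52$ proofs that $\binom nk\le\binom n{k+1}$ if $k<n/2$. arXiv:1003.1273, 2010.
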